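# Minimax Estimation and Local Variable Selection for Varying Coefficient Regression with Locally Unknown Location Variables

Claude

*Autonomous unpublished manuscript*

## 0.1. Model

Let $(z_i,y_i)$, $i=1,\ldots,n$, be independent observations, where $z_i$ has distribution $P$ on a compact convex set $D\subset\mathbb R^d$ with nonempty interior. The vector $z_i$ lists everything recorded at a site, both map coordinates and covariates. The response is

$$y_i=m(z_i)+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2)\ \text{ independent of } z_i. \tag{1}$$

A spatially varying coefficient regression (SVCR) model with $k$ location variables has the form

$$m(z)=\beta_0(s)+z'\beta(s),\qquad s=Az, \tag{2}$$

where $A$ is a $k\times d$ matrix. In Brooks (n.d.) and Brooks et al. (2014), $A$ extracts the two map coordinates, and the coefficients are fitted by local linear smoothing with error of order $n^{-1/3}$. Covariates are selected locally in that work, but the location variables are known and are the same everywhere.

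We let the location variables be local as well. Effects may vary with latitude and longitude in one part of $D$, and with elevation and rainfall in another. Nothing is assumed about the number or shape of these parts.

Fix $\alpha>0$ and put $r=\lceil\alpha\rceil-1$. Let $\|m\|_{(\alpha)}$ be the largest of $\sup\|\nabla^jm\|$, $0\le j\le r$, and the Hölder constant of $\nabla^rm$ with exponent $\alpha-r$. Derivatives are measured in Euclidean operator norm. Thus $\alpha=2$ means a Lipschitz gradient, the smoothness that local linear fitting exploits. On a convex set, for $h\le1$,

$$\sup\|\nabla^jg\|\le b\,h^{\alpha-j}\ \ (0\le j\le r+1)\quad\Longrightarrow\quad\|g\|_{(\alpha)}\le2b. \tag{3}$$

Assume $d\ge2k\ge2$. We consider three classes of functions on $D$, each with $\|m\|_{(\alpha)}\le L$. "Almost every" refers to Lebesgue measure.

- $\mathcal M_k$: almost every point has a neighborhood on which (2) holds, with $A,\beta_0,\beta$ depending on the neighborhood.
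- $\mathcal T_k$: the same, but with only two candidate locations, $s=(z_1,\ldots,z_k)$ and $s=(z_{k+1},\ldots,z_{2k})$.
- $\mathcal P_k(\eta)$, for $\alpha\ge2$ and $\eta\ge0$: at almost every point, the Hessian $\nabla^2m$ has at most $k$ eigenvalues above $\eta$ and at most $k$ below $-\eta$. Write $\mathcal P_k=\mathcal P_k(0)$.

The Hessian exists almost everywhere when $\alpha\ge2$, by Rademacher's theorem. The next lemma shows that $\mathcal P_k$ asks only that (2) hold to second order at almost every point.

**Lemma 0.1.** *For a symmetric matrix $H$ the following are equivalent.*

(i) *$H$ has at most $k$ positive and at most $k$ negative eigenvalues.*

(ii) *$w'Hw$ vanishes on a subspace of codimension at most $k$.*

(iii) *Every quadratic polynomial with Hessian $H$ has the form (2).*

*Proof.* Under (i), $z'Hz=\sum_{j\le k}\{(a_j'z)^2-(b_j'z)^2\}$ for some vectors $a_j,b_j$. Taking $s_j=(a_j-b_j)'z$ gives (iii). A function of the form (2) is affine along $\ker A$, so (iii) implies (ii). A subspace as in (ii) meets the positive and negative spectral subspaces only at zero, which gives (i). □

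The last two implications apply to any function of the form (2) at a point where it has a Hessian. Hence $\mathcal T_k\subset\mathcal M_k\subset\mathcal P_k$ for $\alpha\ge2$.

Our main result is that not knowing the local location variables exactly doubles the effective dimension. Let $D$ be a polytope and let $P$ have a density bounded above and away from zero. For $2\le\alpha<3$, the minimax squared risk over $\mathcal M_k$ has order $n^{-2\alpha/(2\alpha+2k)}$, for every $d\ge2k$. At $\alpha=2$, the two candidates in $\mathcal T_k$ already incur this whole cost. So for a planar location, the error $n^{-1/3}$ becomes $n^{-1/4}$. For $\alpha<2$ the local structure does not improve on the $d$-dimensional rate of Stone (1982).

For $\alpha\ge2$ and away from the boundary, we also obtain simultaneous local variable selection. In addition, an unknown nonlinear location costs only a logarithm if its level sets are planes that cross the whole domain.

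The closest statistical results that we know restrict either the directions or the regions. Fan et al. (2003) estimate one unknown index that is common to the whole domain. Miller and Hall (2010) select coordinates locally in nonparametric regression. Kohler et al. (2022) obtain the $k$-dimensional rate, up to logarithms, for functions that depend on $k$ coordinates on each of finitely many polytopes. Their bound grows with the numbers of polytopes and facets. Our upper bound allows infinitely many regions of any shape, arbitrary directions in each, and linear effects of all remaining variables.

## 0.2. Estimation

Write $\|g\|_P^2=\int g^2\,dP$, and denote the minimax risk over a class $\mathcal F$ by

$$\mathcal R_n(\mathcal F)=\inf_{\hat m}\sup_{m\in\mathcal F}\mathrm E\|\hat m-m\|_P^2 .$$

Constants $c,C>0$ never depend on $n$ or $m$. Unless stated otherwise, they may depend on the other fixed quantities, including $D$.

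Our estimators minimize the residual sum of squares over a finite subset $\mathcal G$ of the class:

$$\hat m=\arg\min_{g\in\mathcal G}\sum_{i=1}^n\{y_i-g(z_i)\}^2. \tag{4}$$

They use the parameters of the class and no knowledge of the regions or the matrices $A$. They are exhaustive searches, and we make no claim about computing time. Two standard facts convert approximation results into risk bounds.

**Lemma 0.2.** *If $m$ and all members of $\mathcal G$ are bounded by $L$, then*

$$\mathrm E\|\hat m-m\|_P^2\le3\min_{g\in\mathcal G}\|g-m\|_P^2+C(L,\sigma)\,n^{-1}\log(2|\mathcal G|).$$

*Proof.* For $g\in\mathcal G$, put $e=g-m$ and $X_i=e(z_i)^2-2\varepsilon_ie(z_i)$. Then $\mathrm EX_i=\|e\|_P^2$, and $\mathrm E|X_i|^l\le l!\,C^l\|e\|_P^2$ for $l\ge2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$,

$$\big|\bar X-\|e\|_P^2\big|\le\tfrac12\|e\|_P^2+C\{x+\log(2|\mathcal G|)\}/n$$

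for all $g\in\mathcal G$. The estimator minimizes $\bar X$. Compare it with the best $g$ and integrate over $x$. □

**Lemma 0.3.** *Let $\psi_1,\ldots,\psi_M$ have disjoint supports, with $c_1/n\le\|\psi_i\|_P^2\le c_2/n$. Let $\mathcal F$ be uniformly bounded. If $g_0+\sum_i\omega_i\psi_i$ lies in the uniform closure of $\mathcal F$ for every $\omega\in\{0,1\}^M$, then $\mathcal R_n(\mathcal F)\ge cM/n$.*

*Proof.* Estimators may be truncated at the bound on $\mathcal F$. Their risk is then continuous under uniform convergence of $m$, so we may pass to the closure. Decode each $\omega_i$ from $\hat m$ by the nearer of the two alternatives on the support of $\psi_i$. Each error costs at least $c_1/(4n)$.

Hypotheses that differ in one bit have Kullback divergence at most $\kappa=c_2/(2\sigma^2)$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), some $\omega$ has at least $Me^{-\kappa}/4$ expected errors. □

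We also use the Kolmogorov–Tikhomirov bound (van der Vaart and Wellner, 1996, Theorem 2.7.1). On a fixed bounded convex subset of $\mathbb R^K$ with nonempty interior, the class $\{\|g\|_{(\alpha)}\le b\}$ has a uniform $\epsilon$-cover whose logarithmic size is at most

$$C(b/\epsilon)^{K/\alpha}. \tag{5}$$

# 1. Asymptotics

## 1.1. Consistency

**Theorem 1.1.** *Let $\alpha\ge2$, and let $D$ be a polytope with $V$ vertices and diameter at most $R$, where $R\ge1$. There is an estimator (4), with $\mathcal G\subset\mathcal P_k(\eta)$, such that for every design distribution $P$ on $D$,*

$$\sup_{m\in\mathcal P_k(\eta)}\mathrm E\|\hat m-m\|_P^2\le C\left\{\left(\frac{V^{2k+1}R^{2k}}{n}\right)^{\alpha/(\alpha+k)}+\eta^2R^4\right\}. \tag{6}$$

*The constant $C$ depends only on $k,\alpha,L,\sigma$.*

The dimension $d$ enters only through $V$ and $R$. For a cube, $V$ is exponential in $d$. If the model holds on the $\ell_1$-ball of radius $\sqrt d$, which contains the Euclidean unit ball, then the first term is $C(d^{3k+1}/n)^{\alpha/(\alpha+k)}$.

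The theorem rests on the fact that $m$ is stably determined by its values on a fixed set of dimension $2k$.

**Lemma 1.2.** *Let $m_1,m_2\in\mathcal P_k(\eta)$. Let $Q\subset D$ be a $d$-dimensional polytope of diameter at most $R$, and let $Q^{(2k)}$ be the union of its $2k$-dimensional faces. Then*

$$\max_Q|m_1-m_2|\le\max_{Q^{(2k)}}|m_1-m_2|+\eta R^2. \tag{7}$$

*Proof.* We push the maximum from each face to its boundary until the dimension reaches $2k$. A single step is the comparison argument for equations in the eigenvalues of the Hessian (Harvey and Lawson, 2009; Blanc and Rossi, 2019), in the almost-everywhere form of Bony (1967).

Fix an interior point $z_0$ of $Q$ and a number $\tau>0$, and put

$$w=m_1-m_2+(\eta+\tau)|z-z_0|^2.$$

Let $G$ be the set of full measure on which both Hessians exist and satisfy the eigenvalue condition. At a point of $G$, we have $\nabla^2m_1\succeq-\eta I$ on a subspace of codimension at most $k$, and $\nabla^2m_2\preceq\eta I$ on another such subspace. So $\nabla^2w$ is positive definite on a subspace of codimension at most $2k$.

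Suppose first that $F\setminus G$ is null in $F$ for every face $F$, including $Q$ itself. Let $\dim F>2k$, and assume that the maximum of $w$ on $F$ exceeds its maximum on the relative boundary. For every small vector $\xi$ parallel to $F$, the function $w-\xi'z$ attains its maximum over $F$ at a relative interior point $z_\xi$. The tangential gradient of $w$ at $z_\xi$ equals $\xi$.

This gradient is Lipschitz, so it maps $F\setminus G$ to a null set. Hence some $z_\xi$ lies in $G$. At that point $\nabla^2w$ is negative semidefinite on a subspace of dimension greater than $2k$, a contradiction. Descending through the faces gives $\max_Qw=\max_{Q^{(2k)}}w$.

In general, shrink $Q$ slightly about $z_0$ and translate it. By Fubini's theorem, the supposition holds for almost every small translation. The equality of maxima then passes to $Q$ by continuity. Finally, let $\tau\to0$ and exchange $m_1$ and $m_2$. □

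*Proof of Theorem 1.1.* By Carathéodory's theorem, $D^{(2k)}$ is covered by at most $V^{2k+1}$ simplices, each spanned by $2k+1$ vertices of $D$. Parametrize each affinely by the standard simplex in $\mathbb R^{2k}$. The resulting restriction of $m$ has Hölder norm at most $CLR^\alpha$.

Put $S=V^{2k+1}R^{2k}$. By (5), the class $\mathcal P_k(\eta)$ splits into at most $\exp(CS\epsilon^{-2k/\alpha})$ groups, within which functions differ by at most $2\epsilon$ on $D^{(2k)}$. Let $\mathcal G$ contain one member of each group. By (7), every $m$ is uniformly within $2\epsilon+\eta R^2$ of a member of $\mathcal G$. Apply Lemma 0.2 with $\epsilon^2=(S/n)^{\alpha/(\alpha+k)}$. □

We now show that the dimension $2k$ cannot be reduced, and that the conditions on $\alpha$ and $D$ cannot simply be dropped.

**Theorem 1.3.** *Let $P$ have a density bounded above and away from zero on $D$. If $D$ is a polytope, then:*

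(a) *$\mathcal R_n(\mathcal P_k)\asymp n^{-2\alpha/(2\alpha+2k)}$ for all $\alpha\ge2$;*

(b) *$\mathcal R_n(\mathcal M_k)\asymp n^{-2\alpha/(2\alpha+2k)}$ for $2\le\alpha<3$;*

(c) *$\mathcal R_n(\mathcal T_k)\asymp n^{-4/(4+2k)}$ for $\alpha=2$;*

(d) *$\mathcal R_n(\mathcal M_k)\asymp n^{-2\alpha/(2\alpha+d)}$ for $0<\alpha<2$.*

*If $D$ is the Euclidean unit ball, then:*

(e) *$\mathcal R_n(\mathcal M_k)\ge c\,n^{-(4\alpha+2)/(4\alpha+d+1)}$ for all $\alpha>0$.*

The lower bounds use two approximation lemmas, both of which create countably many regions. The first is a version of the Cantor staircase construction.

**Lemma 1.4.** *Let $q\in\{1,2\}$, $\alpha<q+1$ and $\delta>0$. Let $g$ be smooth on $\mathbb R^K$, and let $Q$ be an open cube. There is a function $m$ with $\|m-g\|_{(\alpha)}\le\delta$ and $\sup\|\nabla^q(m-g)\|\le\delta$ that equals a polynomial of degree at most $q$ near almost every point of $Q$.*

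*Proof.* Given an open set $W\subset Q$, fill half of its volume with finitely many disjoint cubes of side $b$. They can be kept inside a fixed compact subset of $W$ as $b\to0$. On each cube add $\chi\cdot(p-g)$ to $g$. Here $p$ is the Taylor polynomial of degree $q$ at the center, and $\chi$ is a rescaled smooth cutoff equal to one on the concentric closed cube of side $b/2$.

The $j$th derivative of the total change is $O(b^{q+1-j})$ for $j\le q+1$. By (3), the change is arbitrarily small in both required norms. The new function is smooth and is a polynomial on each inner cube.

Start with $W=Q$, remove the inner cubes, and repeat with changes of total size at most $\delta$. Each round removes a fixed fraction of the remaining volume and leaves earlier inner cubes untouched. The limit is the required function. □

The second lemma shows that two SVCR models suffice to approximate any smooth function that is strongly convex in one block of variables and strongly concave in the other. For $z=(u,v)\in\mathbb R^k\times\mathbb R^k$, write a symmetric matrix as

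$$H=\begin{pmatrix}H_1&B\\B'&-H_2\end{pmatrix},$$

and define

$$\mu(H)=\min(\|H_1\|,\|H_2\|),\qquad \Theta(H)=\operatorname{tr}(B'B)+(1+\operatorname{tr}H_1)(1+\operatorname{tr}H_2).$$

The set $\mathcal O_T=\{H:H_1\succ0,\ H_2\succ0,\ \Theta(H)<T\}$ is open and bounded.

**Lemma 1.5.** *Let $g$ be smooth on $\mathbb R^{2k}$, with $\nabla^2g\in\mathcal O_T$ on an open cube $Q$. Then $g$ is the uniform limit on $Q$ of functions that, near almost every point, are affine in $u$ or affine in $v$. Their gradients are Lipschitz with a constant depending only on $T$ and $k$.*

*Proof.* We use convex integration, in the manner of Müller and Šverák (2003) and Kirchheim (2003). Oscillations first make one diagonal block of the Hessian small, and a further change makes it vanish.

One round of the construction starts with $\delta>0$, a smooth $g$, and an open set $W\subset Q$ on which $\nabla^2g\in\mathcal O_{T'}$, where $T'\le T+1$. It changes $g$ smoothly on a compact subset of $W$, by less than $\delta$ in supremum norm. It also produces a compact set $E\subset W$ with null boundary such that:

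- $\operatorname{vol}E\ge c\operatorname{vol}W$, with $c$ depending only on $k$;
- near each interior point of $E$, the new function is affine in $u$ or in $v$;
- its Hessian lies in $\mathcal O_{T'+\delta}$ on $W\setminus E$, and in the closure of that set on $E$.

*First step: segments in $\mathcal O_{T'}$.* Given $H\in\mathcal O_{T'}$, let $a_1,a_2$ be unit eigenvectors for the largest eigenvalues of $H_1,H_2$. Put $\nu=(a_1\cos\vartheta,\ a_2\sin\vartheta)$. In $\Theta(H+t\nu\nu')$ the terms in $t^2$ cancel, leaving

$$\Theta(H)+t\left\{2a_1'Ba_2\cos\vartheta\sin\vartheta+(1+\operatorname{tr}H_2)\cos^2\vartheta-(1+\operatorname{tr}H_1)\sin^2\vartheta\right\}.$$

The coefficient of $t$ is positive at $\vartheta=0$ and negative at $\pi/2$. Choose $\vartheta$ to make it zero. Then

$$H+t\nu\nu'\in\mathcal O_{T'}\qquad\text{for }|t|<\mu(H). \tag{8}$$

*Second step: making a block small.* Call $g+\varphi$ admissible if $\varphi\in C_c^\infty(W)$, $\sup|\varphi|<\delta/2$, and $\nabla^2(g+\varphi)\in\mathcal O_{T'}$ on $W$. Define its energy as the integral over $W$ of the squared Frobenius norm of its Hessian. These energies are bounded.

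Let $g_1$ be admissible. At a point of $W$, take $H=\nabla^2g_1$ and the corresponding $\nu$. On every sufficiently small closed ball about that point, $\mu(\nabla^2g_1)\le2\mu(H)$. By (8), also $\nabla^2g_1+t\nu\nu'\in\mathcal O_{T'}$ there for $|t|\le\mu(H)/2$. By Vitali's covering theorem, finitely many disjoint balls of this kind carry at least half of $\int_W\mu(\nabla^2g_1)^2$.

On each of these balls add

$$\tfrac12\mu(H)N^{-2}\chi(z)\sin(N\nu'z),$$

where $0\le\chi\le1$ is a smooth cutoff equal to one on half the volume. The Hessian changes by $-\tfrac12\mu(H)\chi\sin(N\nu'z)\nu\nu'+O(1/N)$, so the result is admissible for large $N$. By the Riemann–Lebesgue lemma, the gain in energy tends to

$$\sum_{\text{balls}}\frac{\mu(H)^2}{8}\int\chi^2\ \ge\ \frac1{128}\int_W\mu(\nabla^2g_1)^2.$$

The last integral is therefore arbitrarily small when $g_1$ nearly maximizes the energy. For any $\tau>0$, we obtain an admissible $g_1$ with $\mu(\nabla^2g_1)<\tau$ on an open set containing half the volume of $W$.

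On that set, apply one round of the construction in Lemma 1.4, with $q=2$ and small $b$. The function remains admissible. It is now quadratic on each of finitely many cubes that fill a fixed fraction of $W$, and each of these quadratics has a Hessian $H$ with $\mu(H)<\tau$.

*Third step: making the block vanish.* Consider one such cube, and suppose $\|H_1\|<\tau$. The other case follows by exchanging $u,v$ and reversing signs.

Choose a smooth function $p$ with $p(t)=0$ for $t\le1/4$, $p'(t)>0$ for $t>1/4$, and $p(t)=t$ for $t\ge1/2$. Put

$$\theta(u)=\int_{|u|}^\infty\{t-p(t)\}\,dt.$$

Then $\theta$ is smooth and supported in $|u|\le1/2$. The matrix $I+\nabla^2\theta$ is zero for $|u|\le1/4$ and positive definite elsewhere. Let $\chi(v)\in[0,1]$ be smooth, supported in $|v|\le1/2$, and equal to one exactly when $|v|\le1/4$.

Adding $\varphi(u,v)=\theta(H_1^{1/2}u)\chi(v/\ell)$ to the quadratic turns its first block into

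$$H_1^{1/2}\left\{(1-\chi)I+\chi\,(I+\nabla^2\theta)\right\}H_1^{1/2}.$$

This block vanishes on the core $\{|H_1^{1/2}u|\le1/4,\ |v|\le\ell/4\}$ and is positive definite elsewhere. Its norm is $O(\tau)$, and the other blocks change by $O(1/\ell)$. Choose $\tau$ small in terms of $\delta,T,k$, and then $\ell$ large. The matrix $H_2$ stays positive definite, and $\Theta$ increases by less than $\delta$.

The parallelepiped $H_1^{-1/2}(-1,1)^k\times(-\ell,\ell)^k$ contains the support of $\varphi$. The core occupies a fraction of it that depends only on $k$. Fill half of the cube with disjoint small homothetic copies of this parallelepiped. On each copy add the corresponding $b^2\varphi\{(z-z_0)/b\}$. This rescaling preserves the values of the Hessian and makes the supremum norm arbitrarily small. Let $E$ be the union of the cores. This completes the round.

Start with $W=Q$, replace $W$ by $W\setminus E$ after each round, and take values of $\delta$ with arbitrarily small sum. The functions converge uniformly, and all their Hessians lie in the closure of $\mathcal O_{T+1}$. The sets $E$ cover almost all of $Q$, and the function is never changed on one of them after it has been created. □

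*Proof of Theorem 1.3.* The upper bounds in (a)–(c) follow from Theorem 1.1. The upper bound in (d) follows from (5) and Lemma 0.2. We check Lemma 0.3 for each lower bound.

For $K\le d$, take a small $h\asymp n^{-1/(2\alpha+K)}$. Project a fixed cube inside $D$ onto the first $K$ coordinates, and place $M\asymp h^{-K}$ disjoint cubes of side $h$ in the projection. Let $\psi_i(z_1,\ldots,z_K)$ be a fixed smooth bump rescaled to the $i$th cube, with height $\gamma h^\alpha$. Then

$$\|\psi_i\|_P^2\asymp1/n,\qquad \Big\|\sum_i\omega_i\psi_i\Big\|_{(\alpha)}\le C\gamma,\qquad M/n\asymp n^{-2\alpha/(2\alpha+K)}. \tag{9}$$

If $\alpha\ge2$, the Hessian of the sum is also bounded by $C\gamma$.

*Part (a).* Take $K=2k$, write the first $2k$ coordinates as $(u,v)$, and put

$$g_\omega=|u|^2-|v|^2+\sum_i\omega_i\psi_i.$$

For small fixed $\gamma$, the Hessian in $(u,v)$ is within distance one of $\operatorname{diag}(2I,-2I)$. It therefore has $k$ eigenvalues of each sign. Hence $\gamma_0g_\omega\in\mathcal P_k$ for a small fixed $\gamma_0>0$.

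*Part (b).* Apply Lemma 1.4 with $q=2$ to $g_\omega$, on a cube in $\mathbb R^{2k}$ containing the projection of $D$. For $\delta<1$, every quadratic piece still has $k$ eigenvalues of each sign. By Lemma 0.1 it has the form (2). So, for small $\gamma_0$, every $\gamma_0g_\omega$ lies in the closure of $\mathcal M_k$.

*Part (c).* The Hessians of all the $g_\omega$ lie in one set $\mathcal O_T$, with $T$ depending only on $k$. Apply Lemma 1.5 on the same cube. The approximating functions are uniformly bounded and have uniformly Lipschitz gradients. Their norms $\|\cdot\|_{(2)}$ are therefore bounded independently of $n$ and $\omega$. So, for small $\gamma_0$, every $\gamma_0g_\omega$ lies in the closure of $\mathcal T_k$.

*Part (d).* Take $K=d$ and small $\gamma$, and apply Lemma 1.4 with $q=1$ to $\sum_i\omega_i\psi_i$. Affine pieces have the form (2).

*Part (e).* The ball contains $M\asymp h^{-(d-1)/2}$ disjoint caps $\{a_i'z>1-h\}$, with $|a_i|=1$. Put $\psi_i(z)=\gamma h^\alpha\psi\{(1-a_i'z)/h\}$, where $\psi\ne0$ is smooth and supported in $(0,1)$. Every sum $\sum_i\omega_i\psi_i$ depends locally on one linear form, so it belongs to $\mathcal M_k$ for small $\gamma$. Also $\|\psi_i\|_P^2\asymp h^{2\alpha+(d+1)/2}$. Choose $h$ to make this of order $1/n$. Then $M/n\asymp h^{2\alpha+1}$, which is the stated bound. □

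For $\alpha\ge3$ we have not determined the rate over $\mathcal M_k$ itself. On a polytope, its effective dimension lies between $k$ and $2k$, by (9) with $K=k$ and Theorem 1.1.

## 1.2. Selection

In the usual SVCR model, the derivative of $m$ with respect to a covariate is its local coefficient. So we call $z_j$ relevant at $z$ if $\partial_jm(z)\ne0$. When $\alpha>2$, a nonzero $\partial_i\partial_jm(z)$ shows that $z_i$ modifies the effect of $z_j$ there.

For a partial derivative $\partial$, declare $\partial m(z)$ nonzero when $|\partial\hat m(z)|>\lambda_n$. Here $\hat m$ is the estimator of Theorem 1.1 with $\eta=0$. For fixed $\rho>0$, let $D_\rho$ be the set of points of $D$ at distance at least $\rho$ from its boundary, and put

$$h_n=n^{-\alpha/\{2(\alpha+k)^2\}}.$$

**Theorem 1.6.** *Let $\alpha\ge2$, let $D$ be a polytope, and let $P$ have a density bounded away from zero on $D$. For each integer $0\le j<\alpha$,*

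$$\sup_{m\in\mathcal P_k}\mathrm E\sup_{D_\rho}\|\nabla^j\hat m-\nabla^jm\|^2\le Ch_n^{2(\alpha-j)}. \tag{10}$$

*Suppose $\lambda_n/h_n^{\alpha-j}\to\infty$. With probability tending to one uniformly over $\mathcal P_k$, the following holds for all $z\in D_\rho$ and all partial derivatives $\partial$ of order $j$: no zero $\partial m(z)$ is declared nonzero, and every $\partial m(z)$ with $|\partial m(z)|>2\lambda_n$ is declared nonzero.*

*Proof.* By Lemma 1.2, a large error at one point must reappear on a $2k$-dimensional face of every surrounding cube. Averaging over cubes makes it visible in $L_2$.

Let $e=\hat m-m$. On any cube $Q\subset D$ of dimension $K$ and side $h\le1$, the function $e$ is within $Ch^\alpha$ of a polynomial of degree $r$. Its $j$th derivatives are within $Ch^{\alpha-j}$ of those of the polynomial. Equivalence of norms on polynomials gives, for derivatives along $Q$,

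$$h^{2j}\sup_Q\|\nabla^je\|^2\le C\left(h^{-K}\int_Qe^2+h^{2\alpha}\right). \tag{11}$$

Fix $z\in D_{\rho/2}$ and put $b=\rho/(4\sqrt d)$. For each $a\in[-b,b]^d$, the cube $z+a+[-b,b]^d$ contains $z$ and lies in $D$. Apply Lemma 1.2 to it, and then apply (11) with $K=2k$ and $j=0$ within its faces. For small $h$,

$$e(z)^2\le C\left(h^{-2k}\sum_F\int_{z+a+F}e^2+h^{2\alpha}\right),$$

where $F$ runs over the $2k$-dimensional faces of $[-b,b]^d$. Averaging over $a$ and using the lower bound on the density gives

$$\sup_{D_{\rho/2}}e^2\le C\left(h^{-2k}\|e\|_P^2+h^{2\alpha}\right).$$

At $h=h_n$, the right side has expectation at most $Ch_n^{2\alpha}$ by Theorem 1.1. A second use of (11), with $K=d$, gives (10). By Markov's inequality, all derivative errors of order $j$ on $D_\rho$ are at most $\lambda_n$ with probability tending to one. Both selection claims hold on that event. □

The exponent of this threshold does not involve $d$. We do not claim that it is optimal.

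## 1.3. Oracle property

The functions behind Theorem 1.3(b) and (c) change their location variables from one small region to the next. We now show that the doubling disappears if each plane of constant location extends across the domain. The planes may turn continuously, at an unrestricted rate.

Let $\mathcal L_k$ consist of the functions with $\|m\|_{(\alpha)}\le L$ that satisfy

$$m(z)=\beta_0\{s(z)\}+z'\beta\{s(z)\}$$

on an open set $U\subset\operatorname{int}D$ of full measure. Here $s:U\to\mathbb R^k$ is an unknown $C^r$ map whose derivative has rank $k$. Each of its nonempty level sets is required to equal $\Pi\cap\operatorname{int}D$ for an affine plane $\Pi$ of dimension $d-k$. No bounds are imposed on $s$, $\beta_0$, $\beta$ or their derivatives. By Lemma 0.1, $\mathcal L_k\subset\mathcal P_k$ for $\alpha\ge2$.

Examples of such locations are linear indices, ratios of positive covariates to a common one, and the bearing from an unknown source outside the study region. Cloninger and Klock (2021) and Wu and Maggioni (2024) study the related model $m=\beta_0\circ s$, in which $s$ is the nearest-point projection onto a regular manifold or curve.

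**Theorem 1.7.** *Let $\alpha\ge2$, $n\ge2$, and let $D$ be a polytope. There is a single estimator $\tilde m$ that satisfies (6) with $\eta=0$ and, for every $P$ supported in $D_\rho$,*

$$\sup_{m\in\mathcal L_k}\mathrm E\|\tilde m-m\|_P^2\le C\left(\frac{\log^2n}{n}\right)^{2\alpha/(2\alpha+k)}. \tag{12}$$

*If $P$ is uniform on a $d$-dimensional cube in $D_\rho$, then even an estimator that is told $s$ has maximal risk at least $c\,n^{-2\alpha/(2\alpha+k)}$.*

*Proof.* We show that $m$ is close to a rational function of bounded degree near each level plane, and that few planes come close to every point. Let $h$ be small, with $h<\min(\rho,1)/2$.

*First step: one plane.* Fix a level plane $\Pi$, on which $s=s_0$. Choose orthonormal coordinates $(u,v)\in\mathbb R^k\times\mathbb R^{d-k}$ with $\Pi=\{u=0\}$. By the implicit function theorem, the level planes for $t$ near $s_0$ are parametrized by

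$$\Phi(t,v)=\{a(t)+B(t)v,\ v\},$$

where $a$ and $B$ are $C^r$. Whenever $\Phi(t,v)\in\operatorname{int}D$, we have $s\circ\Phi=t$. There, $m\circ\Phi$ is affine in $v$, with coefficients that are $C^r$ in $t$.

Put $\Delta(v)=\det\partial_t\{a(t)+B(t)v\}$ at $t=s_0$. This is a polynomial of degree at most $k$. Differentiating $s\circ\Phi=t$ shows that $\Delta\ne0$ on $\Pi\cap\operatorname{int}D$, and that on this set

$$J:=\det(\nabla s\,\nabla s')^{-1/2}=|\Delta|. \tag{13}$$

All derivatives of $\Phi$ and $m\circ\Phi$ up to order $r$ at $(s_0,v)$ are affine in $v$. Apply the chain rule and Cramer's rule to $m=(m\circ\Phi)\circ\Phi^{-1}$. Each derivative of $m$ up to order $r$ at $(0,v)$ is then a polynomial in $v$ divided by a power of $\Delta(v)$. The degree and the power are bounded in terms of $d$ and $r$.

Taylor expansion in $u$ now gives polynomials $p_1,p_2$ on $\mathbb R^d$, of bounded degree, with $p_2$ an even power of $\Delta$. For $z\in D_\rho$ within distance $h$ of $\Pi$,

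$$p_2(z)>0,\qquad|m(z)-p_1(z)/p_2(z)|\le Lh^\alpha. \tag{14}$$

*Second step: covering by planes.* Let $E$ be an open ball of radius $h/2$ centered in $D_\rho$. Around each point of $E\cap U$, its level set contains a disc of radius $\rho/2$. By (13) and equivalence of norms on polynomials,

$$\sup_{E\cap\{s=t\}}J\le C\int_{\{s=t\}}J .$$

Two uses of the coarea formula give

$$\operatorname{vol}E=\int_{s(E\cap U)}\Big(\int_{E\cap\{s=t\}}J\Big)dt\le Ch^{d-k}\operatorname{vol}\{z\in U:s(z)\in s(E\cap U)\}.$$

So the level plane through a uniform random point of $D$ meets $E$ with probability at least $ch^k$. Cover $D_\rho$ by $Ch^{-d}$ such balls and take a union bound. It follows that there are $M=\lceil Ch^{-k}\log(1/h)\rceil$ level planes whose $h$-neighborhoods cover $D_\rho$.

*Third step: counting.* Put $\epsilon=h^\alpha$, and fix an $\epsilon$-net $\Gamma\subset D_\rho$ with at most $C\epsilon^{-d}$ points. For each chosen plane let $p_3=\operatorname{dist}(\cdot,\Pi)^2-h^2$. Record the signs of

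$$p_3(z)\quad\text{and}\quad p_1(z)-l\epsilon\,p_2(z),\qquad z\in\Gamma,\ \ l\in\mathbb Z,\ \ |l|\le2L/\epsilon+1.$$

These are at most $C\epsilon^{-d-1}$ linear forms in the boundedly many coefficients of $p_1,p_2,p_3$. A collection of $N$ linear forms on $\mathbb R^q$ has at most $(2N+1)^q$ sign patterns. The logarithm of the number of possible lists of $M$ records is therefore at most $Ch^{-k}\log^2(1/h)$.

Suppose two functions have the same list. At each $z\in\Gamma$, some record has $p_3(z)\le0$. The two corresponding ratios $p_1(z)/p_2(z)$ differ by at most $\epsilon$. By (14) and the Lipschitz bound, the functions differ by at most $(4L+1)\epsilon$ throughout $D_\rho$.

Let $\mathcal G$ contain one function for each list that occurs. Lemma 0.2, with $h\asymp(\log^2n/n)^{1/(2\alpha+k)}$, gives (12) for the estimator (4).

*Fourth step: combining the fits.* Compute this estimator and that of Theorem 1.1 on half of the sample. Let $\tilde m$ be the one with the smaller residual sum of squares on the other half. Lemma 0.2, applied conditionally with $|\mathcal G|=2$, shows that $\tilde m$ satisfies both upper bounds.

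For the lower bound, take the known location $s(z)=(z_1,\ldots,z_k)$, and apply Lemma 0.3 to (9) with $K=k$. □

This oracle property concerns the rate of convergence. We do not derive a limiting distribution.

# 2. References

Blanc, P. and J. D. Rossi (2019). Games for eigenvalues of the Hessian and concave/convex envelopes. *Journal de Mathématiques Pures et Appliquées 127*, 192–215.

Bony, J.-M. (1967). Principe du maximum dans les espaces de Sobolev. *Comptes Rendus de l'Académie des Sciences de Paris, Série A 265*, 333–336.

Brooks, W. (n.d.). Local variable selection and parameter estimation of spatially varying coefficient regression models. Manuscript.

Brooks, W., J. Zhu, and Z. Lu (2014). Local adaptive grouped regularization and its oracle properties for varying coefficient regression. arXiv:1411.5725.

Cloninger, A. and T. Klock (2021). A deep network construction that adapts to intrinsic dimensionality beyond the domain. *Neural Networks 141*, 404–419.

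Fan, J., Q. Yao, and Z. Cai (2003). Adaptive varying-coefficient linear models. *Journal of the Royal Statistical Society, Series B 65*, 57–80.

Harvey, F. R. and H. B. Lawson (2009). Dirichlet duality and the nonlinear Dirichlet problem. *Communications on Pure and Applied Mathematics 62*, 396–443.

Kirchheim, B. (2003). *Rigidity and Geometry of Microstructures*. Lecture Notes 16, Max Planck Institute for Mathematics in the Sciences, Leipzig.

Kohler, M., A. Krzyżak, and S. Langer (2022). Estimation of a function of low local dimensionality by deep neural networks. *IEEE Transactions on Information Theory 68*, 4032–4042.

Miller, H. and P. Hall (2010). Local polynomial regression and variable selection. arXiv:1006.3342.

Müller, S. and V. Šverák (2003). Convex integration for Lipschitz mappings and counterexamples to regularity. *Annals of Mathematics 157*, 715–742.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics 10*, 1040–1053.

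Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Wu, Y. and M. Maggioni (2024). Conditional regression for the nonlinear single-variable model. arXiv:2411.09686.
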